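# Function Generation Under Objective Functional Uncertainty: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Song, Lu, Li, Feng and Liu on robust optimization under objective functional uncertainty (ObRO). The theorem states that their function generation algorithm converges to a fixed point which is a semi-global saddle point. We construct the fixed point first, by an extremal choice among master problems that contain only two functions. One cutting-plane inequality then gives convergence. The proof needs neither a convergence theorem for monotonic operators nor the assumption that the fixed points are finite in number. It also shows that the limit is the unique global minimizer of the worst-case cost. Two supplementary results clarify the role of the uniqueness assumption.

## I. Introduction

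Robust optimization (RO) chooses a decision by its performance in the least favorable scenario [1]. The scenario is usually a parameter vector, but it can also be a probability distribution [2] or a utility function [3]. In the ObRO model of Song *et al.* [4], it is the cost function itself, which ranges over a neighborhood of a reference function. Their algorithm alternates between finding a worst-case function and optimizing against all functions found so far. Their main result [4, Theorem 2] is its convergence to a semi-global saddle point.

Two lines of earlier work bear on this result. The first is the cutting-plane method of Kelley [5], developed for infinitely constrained problems by Blankenship and Falk [6] and for RO by Mutapcic and Boyd [7]. Its standard analysis shows that accumulation points minimize the worst-case cost. It gives neither convergence of the whole sequence nor a saddle point. The second is minimax theory with unique minimizers. A classical proof of the convex-concave saddle point theorem maximizes the lower value function and perturbs the maximizer along a segment [8, Ch. VI, Prop. 2.1]. Ricceri [9, Theorem 1.1] shows that uniqueness of minimizers can replace convexity in the minimax equality, even for quasi-concave payoffs.

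The only earlier proof of the ObRO theorem that we know is the one in [4]. It treats an iteration as an operator, argues that the operator strictly decreases the optimality gap, assumes finitely many fixed points, and invokes Meyer's convergence theorem [10]. The last step is delicate, because Meyer's theorem iterates a single map, whereas the master problem and the gap depend on the entire history.

This paper avoids that route and makes three contributions.

1) We prove [4, Theorem 2] from elementary compactness arguments and the Arzelà–Ascoli theorem. The proof combines the cutting-plane inequality of [5]–[7] with the perturbation of [8], to which we add a tie-breaking rule. Both steps are proved in full.

2) We remove one of the three assumptions in [4] and strengthen the conclusion. There is exactly one fixed point, and it solves the ObRO problem globally.

3) Separately from the proof, we show that the uniqueness assumption cannot be limited to the problems that the algorithm encounters, and that it is restrictive as stated.

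Section II recalls the model. Section III presents the algorithm and the theorems, with the convergence proof in Appendix A. Section IV and Appendix B examine the uniqueness assumption, and Section V concludes.

## II. Problem Formulation

Let $I_1,\dots,I_n$ be compact intervals, and let $\mathcal S\subseteq\prod_i I_i$ be a nonempty set of decisions. Vectors and continuous functions carry the maximum norm. Given reference functions $f_i^0\in C(I_i)$, put

$$
\mathcal D_i(f_i)=\int_{I_i}|f_i(a)-f_i^0(a)|\,da .
$$

Fix $\delta_i,d_i\ge0$ and $L_i>1$. The uncertainty set $\mathcal N$ consists of the tuples $f=(f_1,\dots,f_n)\in\prod_i C(I_i)$ such that, for every $i$,

$$
\|f_i-f_i^0\|\le\delta_i,\qquad \mathcal D_i(f_i)\le d_i, \tag{1}
$$

$$
|f_i(a)-f_i(b)|\le L_i\,|f_i^0(a)-f_i^0(b)|\quad\text{for all }a,b\in I_i. \tag{2}
$$

Condition (2) is the ratio constraint of [4] with the denominator cleared. Note that $f^0\in\mathcal N$. For a penalty weight $\epsilon>0$, define

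$$
V(f,x)=\sum_{i=1}^n\big(f_i(x_i)-\epsilon\,\mathcal D_i(f_i)\big),\qquad
\Phi(x)=\max_{f\in\mathcal N}V(f,x).
$$

The ObRO problem is to minimize the worst-case cost $\Phi$ over $\mathcal S$.

**Definition 1 (Semi-global saddle point [4]).** A pair $(x^*,f^*)$ is a *semi-global saddle point* if $f^*$ maximizes $V(\cdot,x^*)$ globally on $\mathcal N$ and $x^*$ minimizes $V(f^*,\cdot)$ locally on $\mathcal S$.

## III. The Solution Method

### A. The algorithm

A *collection* is a finite set $F\subseteq\mathcal N$ that contains $f^0$. Its cost is

$$
\Phi_F(x)=\max_{f\in F}V(f,x)\le\Phi(x).
$$

The *subproblem* at $x$ and the *master problem* for $F$ are, respectively,

$$
\mathcal T_1(x)=\arg\max_{f\in\mathcal N}V(f,x),\qquad
\mathcal T_2(F)=\arg\min_{x\in\mathcal S}\Phi_F(x).
$$

**Algorithm 1 (Function generation [4]).** Start from $F_0=\{f^0\}$ and $x^0=\mathcal T_2(F_0)$. For $k=1,2,\dots$:

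1. Set $f^k=\mathcal T_1(x^{k-1})$ and $F_k=F_{k-1}\cup\{f^k\}$.
2. Set $x^k=\mathcal T_2(F_k)$.
3. Set $UB_k=\min_{j<k}\Phi(x^j)$ and $LB_k=\Phi_{F_k}(x^k)$.

The algorithm stops once $UB_k-LB_k$ is within a prescribed tolerance. Statements about limits refer to the sequence obtained by ignoring this test.

### B. Convergence analysis

The outcome of an iteration depends on the stored collection, so we make that dependence explicit.

**Definition 2 (Fixed point).** A decision $x\in\mathcal S$ is a *fixed point for the collection $F$* if $\mathcal T_2\big(F\cup\{\mathcal T_1(x)\}\big)=x$.

This is the meaning of "fixed point of $\mathcal T_2\circ\mathcal T_1$" in the proof of [4, Theorem 1]. The limit found below is a fixed point for every collection, so the choice of $F$ does not matter. We keep the first two assumptions of [4].

**Assumption 1.** The set $\mathcal S$ is closed. The subproblem has exactly one maximizer at each $x\in\mathcal S$. The master problem has exactly one minimizer for each choice of functions from $\mathcal N$.

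**Assumption 2.** For some $M<\infty$, every $f_i^0$ is bounded by $M$ and is $M$-Lipschitz.

The third assumption of [4], that there are finitely many fixed points, is not needed.

**Theorem 1 (Optimality of a fixed point).** *Under Assumption 1, let $x^*$ be a fixed point for a collection $F$, and put $f^*=\mathcal T_1(x^*)$. Then $x^*$ is the unique minimizer of $\Phi$ on $\mathcal S$ and is a fixed point for every collection $F'\supseteq F$. Moreover, $(x^*,f^*)$ is a semi-global saddle point.*

*Proof.* Let $G=F\cup\{f^*\}$ and $G'=F'\cup\{f^*\}$. We have $\Phi_G\le\Phi_{G'}\le\Phi$, and all three equal $V(f^*,x^*)$ at $x^*$. Since $x^*$ is the unique minimizer of $\Phi_G$, it is the unique minimizer of the other two.

The last claim follows as in [4]. By uniqueness in the subproblem, $V(f^*,x^*)>V(f,x^*)$ for each of the finitely many $f\in G\setminus\{f^*\}$. Thus $V(f^*,\cdot)=\Phi_G$ near $x^*$, and $x^*$ minimizes $V(f^*,\cdot)$ locally. ∎

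**Theorem 2 (Convergence to the robust optimum).** *Under Assumptions 1 and 2, the iterates $(x^k,f^k)$ of Algorithm 1 converge to a semi-global saddle point $(x^*,f^*)$. For every collection, $x^*$ is a fixed point and is the only one. It is also the unique global minimizer of $\Phi$. Finally, $UB_k-LB_k\to0$, so the algorithm stops for every positive tolerance.*

*Proof.* We construct a fixed point for $\{f^0\}$ and show that every accumulation point of $(x^k)$ equals it. See Appendix A. ∎

## IV. The Role of the Uniqueness Assumption

Nothing in this section is used in the proof of Theorem 2.

### A. Uniqueness along the run is insufficient

As in [4], Assumption 1 concerns arbitrary functions in $\mathcal N$. The following example shows that the theorem fails if uniqueness is required only of the master problems that the algorithm encounters. Take

$$
n=1,\quad I_1=[-1,1],\quad f^0(x)=x,\quad \delta_1=d_1=1,\quad L_1=2,\quad \epsilon=\tfrac14,
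$$

and let $\mathcal S=\{0\}\cup\{4^{-j}:j\ge1\}$.

Fix $z\in\mathcal S$ and $f\in\mathcal N$, and write $f(z)=z+h$, so that $h\le1$. If $h\le0$, then $V(f,z)\le z$. If $h>0$, then (2) gives $f(x)\ge z+h-2|x-z|$. Hence $f-f^0$ lies above a triangle of height $h$ on the base $[z-h,z+h/3]$. Its area is $2h^2/3$, so

$$
V(f,z)\le z+h-\tfrac16h^2\le z+\tfrac56 .
$$

The value $z+\frac56$ is attained exactly by $\varphi_z(x)=\max\{x,\ z+1-2|x-z|\}$, which belongs to $\mathcal N$. Every subproblem therefore has a unique solution, and

$$
V(\varphi_z,x)=\tfrac56+z-2|x-z|>V(f^0,x)\qquad(x,z\in\mathcal S). \tag{3}
$$

The run starts at $x^0=0$. Suppose that it has visited $0$ and the points $4^{-j}$ with $1\le j<k$. By (3), the master cost is at least $\frac56$ at each visited point. At an unvisited $x$ it equals $\frac56-2x$, because every visited $z>0$ satisfies $z\ge4x$. The unique next iterate is thus $x^k=4^{-k}$.

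The iterates converge to $(0,\varphi_0)$. This is not a semi-global saddle point, since $V(\varphi_0,x)=\frac56-2x$ on $\mathcal S$.

Assuming finitely many fixed points does not help, because there are none. A fixed point $z$ would satisfy $\Phi(z)\le\Phi(0)$, which forces $z=0$. But the cost of any collection containing $\varphi_0$ equals $\frac56-2x$ on $\mathcal S$ near $0$, so it is not minimized at $0$.

### B. The stated assumption is restrictive

**Theorem 3 (Robustness of the nominal decision).** *Under Assumptions 1 and 2, $x^0=x^*$. Consequently $x^k=x^*$ for all $k$, and $UB_1=LB_1$.*

*Proof.* We deform $f^*$ into $f^0$ without moving the solution of the master problem. See Appendix B. ∎

**Remark 1.** By Theorem 3, an instance that needs several iterations must violate one of the assumptions. If only uniqueness fails, the classical guarantee of [5]–[7] remains, since inequality (7) in Appendix A holds however ties are broken. That inequality shows that every accumulation point minimizes $\Phi$ and that the algorithm stops for every positive tolerance. The example shows that the saddle point property can be lost.

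## V. Conclusion

We have derived the convergence theorem for ObRO from an extremal choice and a cutting-plane inequality. The argument needs no finiteness assumption on fixed points and identifies the limit as the global robust optimum. We have also shown that the uniqueness assumption is strong, and that uniqueness along the run cannot replace it.

## Appendix A: Proof of Theorem 2

Denote the cost and the solution of the master problem for $\{f^0,f\}$ by

$$
W(f,x)=\max\{V(f^0,x),V(f,x)\},\qquad \xi(f)=\arg\min_{x\in\mathcal S}W(f,x).
$$

The first lemma collects routine facts. Its compactness argument also appears in [4], and its last assertion is a special case of Berge's maximum theorem [11].

**Lemma 1.** *Under Assumptions 1 and 2, $\mathcal S$ is compact and $\mathcal N$ is compact and convex. The function $V$ is continuous, concave in $f$, and $K$-Lipschitz in $x$, where $K=M\sum_iL_i$. The maps $\xi$ and $\mathcal T_1$ are continuous.*

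*Proof.* The set $\mathcal S$ is closed and bounded. Conditions (1) and (2) are preserved by convex combinations and uniform limits. They make each $f_i$ bounded by $M+\delta_i$ and $L_iM$-Lipschitz. A closed, bounded, equicontinuous subset of $C(I_i)$ is compact by the Arzelà–Ascoli theorem [12], so $\mathcal N$ is compact. The claims about $V$ follow because each $\mathcal D_i$ is continuous and convex.

Let $g_m\to g$ in $\mathcal N$. Passing to the limit in $W(g_m,\xi(g_m))\le W(g_m,x)$ shows that every accumulation point of $\xi(g_m)$ minimizes $W(g,\cdot)$, and hence equals $\xi(g)$. By compactness, $\xi(g_m)\to\xi(g)$. The same argument, maximizing over the compact set $\mathcal N$, applies to $\mathcal T_1$. ∎

**Lemma 2.** *Under Assumptions 1 and 2, the collection $\{f^0\}$ has a fixed point.*

*Proof.* Among the maximizers of $W(f,\xi(f))$ over $f\in\mathcal N$, choose $f^*$ with the largest value of $V(f,\xi(f))$. Both maxima exist by continuity and compactness. Put $x^*=\xi(f^*)$. It suffices to show that $f^*=\mathcal T_1(x^*)$.

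Suppose instead that $V(h,x^*)>V(f^*,x^*)$ for some $h\in\mathcal N$. Let $g=(1-t)f^*+th$ and $y=\xi(g)$. As $t\downarrow0$ we have $y\to x^*$, so we can fix $t\in(0,1)$ with $V(h,y)>V(f^*,y)$. Concavity gives

$$
V(g,y)>V(f^*,y). \tag{4}
$$

Using in turn (4), the definition of $x^*$, and the choice of $f^*$, we obtain

$$
W(g,y)\ \ge\ W(f^*,y)\ \ge\ W(f^*,x^*)\ \ge\ W(g,y). \tag{5}
$$

Equality holds throughout. Hence $g$ also maximizes $W(f,\xi(f))$, and $y=x^*$ by uniqueness. Now (4) reads $V(g,\xi(g))>V(f^*,\xi(f^*))$, contrary to the choice of $f^*$. ∎

*Proof of Theorem 2.* Take $x^*$ from Lemma 2 and put $f^*=\mathcal T_1(x^*)$. By Theorem 1, $(x^*,f^*)$ is a semi-global saddle point, and $x^*$ is the unique minimizer of $\Phi$. The same theorem shows that $x^*$ is a fixed point for every collection and that there is no other.

It remains to prove convergence. Since $\Phi_{F_k}\le\Phi$,

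$$
LB_k\le\Phi(x^*)\le UB_k. \tag{6}
$$

For $j<k$, the function $f^{j+1}=\mathcal T_1(x^j)$ belongs to $F_k$, so $V(f^{j+1},x^k)\le LB_k$. Therefore

$$
\Phi(x^j)=V(f^{j+1},x^j)\le LB_k+K\|x^j-x^k\|. \tag{7}
$$

Let a subsequence of $(x^k)$ converge to $\bar x$, and apply (6) and (7) to its consecutive indices $j<k$. The function $\Phi$ is continuous, being a maximum of $K$-Lipschitz functions, so in the limit $\Phi(\bar x)\le\Phi(x^*)$. Thus $\bar x=x^*$.

Since $\mathcal S$ is compact, $x^k\to x^*$, and hence $f^{k+1}=\mathcal T_1(x^k)\to f^*$. Finally, (6) and (7) with $j=k-1$ give $0\le UB_k-LB_k\le K\|x^{k-1}-x^k\|\to0$. ∎

## Appendix B: Proof of Theorem 3

If $f^*=f^0$, then $x^*=\xi(f^0)=x^0$. Assume therefore that $f^*\ne f^0$, so that $\gamma=V(f^*,x^*)-V(f^0,x^*)>0$.

Put $u_i=f_i^*-f_i^0$ and $h_i=\max\{u_i(x_i^*),0\}$. Condition (2) is preserved by adding constants and by taking pointwise maxima and minima. Clipping each $f_i^*$ between $f_i^0$ and $f_i^0+h_i$ therefore gives an element of $\mathcal N$, and it does not decrease $V(\cdot,x^*)$. By uniqueness, clipping changes nothing, so $0\le u_i\le h_i=u_i(x_i^*)$.

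The functions

$$
g_i^t=\max\{f_i^0,\ f_i^*-(1-t)h_i\},\qquad 0\le t\le1,
$$

form a continuous path in $\mathcal N$ from $f^0$ to $f^*$. We have $0\le g_i^t-f_i^0\le tu_i$, and the upper bound is attained at $x_i^*$. Hence $V(g^t,x^*)\ge V(f^0,x^*)+t\gamma$.

Fix $s\in(0,1)$. Choose a relatively open neighborhood $U$ of $x^*$ in $\mathcal S$ on which $2K\|x-x^*\|<s\gamma$ and $u_i(x_i)\ge(1-s)h_i$ for all $i$. For $x\in U$ and $t\in[s,1]$,

$$
W(g^t,x)=V(g^t,x)=V(f^*,x)+c_t=W(f^*,x)+c_t,
$$

where $c_t$ does not depend on $x$. Thus $\xi(g^t)\in U$ implies $\xi(g^t)=x^*$.

By continuity of $\xi$, the set $\{t\in[s,1]:\xi(g^t)=x^*\}$ is both open and closed in $[s,1]$. It contains $1$, so it contains $s$. Letting $s\downarrow0$ gives $x^0=\xi(f^0)=x^*$.

In both cases $f^1=f^*$. Since $x^*$ is a fixed point for every collection, all iterates equal $x^*$, and $UB_1=LB_1=\Phi(x^*)$. ∎
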